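\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cm}{c_{\min}}
\newcommand{\wt}{\widetilde}

\title{Congestion speeds up learning: the minimax regret of\\ multi-agent congestion cost minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fleet of $n$ agents crosses an unknown stochastic network $K$ times. An agent on a link used by $x$ agents pays $a+b(x/n)^p$ on average, where $p\ge1$ is known and $a,b$ depend on the link and are unknown. Regret is the total cost of the fleet in excess of the exact centralized optimum. Without congestion, the optimal regret is known to grow like $\sqrt{nK}$. We prove that with congestion the minimax regret is
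\[
\wt\Theta\big(n+\sqrt{n^{1-1/p}K}\,\big),
\]
up to factors polynomial in the network parameters. For linear congestion the leading term does not depend on the number of agents: the whole fleet pays no more for learning, in order, than one agent does. The rate is attained without a central controller, in time polynomial in $n$ on a fixed network. If the links lead to known deterministic destinations, the minimax regret is instead $\wt\Theta(n+(nK)^{p/(2p+1)}+\sqrt K)$. So for $p>1$ random movement makes learning polynomially harder, even when its law is known. The main tool is an exchange inequality for the exact $n$-agent value function. It shows that a near-optimal policy routes all but about $n^{1-1/p}$ agents as an optimal one does. A network with six links shows that this exponent is exact.
\end{abstract}

\section{INTRODUCTION}

Vehicles or warehouse robots that repeatedly cross an unfamiliar network must learn where its links lead and what they cost, and they get in each other's way while doing so. \citet{TH23} formulated this as a multi-agent stochastic shortest path (SSP) problem, in which an agent pays a private factor times the number of agents on its link. For $n$ agents and $K$ episodes they reported regret $\wt O(B_\star^{1.5}d\sqrt{nK/\cm})$, where $B_\star$ bounds the optimal cost, $d$ is a feature dimension and $\cm$ is the least cost. They asked for tighter bounds, a lower bound and more scalable computation.

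The underlying question is how the price of learning grows with the size of a congested fleet. Neither that upper bound nor the later lower bound of \citet{CTH25} exploits the shape of the congestion cost. For agents that share data and do not interact, the answer is known: the total regret is of order $\sqrt{nK}$, as for one agent making $nK$ trips \citep{LRM22}. One might expect interaction to make this worse.

We show that congestion makes it better, and we determine by how much. Without congestion, a small estimation error can send the whole fleet down the wrong link. With congestion, the links fill until their marginal costs balance, and the same error affects only the agents at the margin. The difficulty is to count those agents. Agents are indivisible and move at random, the optimal policy reacts to every fluctuation, and the optimal cost is not convex in the link loads. The contributions are as follows.

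a) In Section \ref{sec:alg} we give a decentralized algorithm, and in Section \ref{sec:main} we prove that its regret is $\wt O(Dn+\sqrt{n^{1-1/p}K})$ under congestion of degree $p$. Here $D$ is the communication delay. The leading term is $\sqrt K$ for the linear cost of \citet{TH23}. It is $n^{3/8}\sqrt K$ for the quartic cost that is standard in road traffic \citep{BPR64}. No gap, uniqueness or non-degeneracy condition is needed.

b) The proof rests on an exchange inequality for the exact $n$-agent problem (Theorem \ref{thm:exchange}). It replaces both strong convexity and smoothness of the value function, with an error corresponding to $n^{1-1/p}$ agents.

c) In Section \ref{sec:hard} we construct instances on which every algorithm, centralized or not, has regret $\Omega(n+\sqrt{n^{1-1/p}K})$. We also determine the minimax rate for deterministic moves (Theorem \ref{thm:det}), which is smaller when $p>1$.

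\section{PROBLEM SETTING}\label{sec:setting}

The network has a finite set $Z$ of nodes, containing the source $s_{init}$, and a goal $g\notin Z$. Each $s\in Z$ has a nonempty set $E_s$ of outgoing links. Let $E$ be their disjoint union and put $L=|E|\ge|Z|$. Cycles are allowed. An episode starts with all $n$ agents at $s_{init}$ and ends when all are at $g$. Agents at $g$ stay there at no cost.

In each period, every agent not at $g$ selects a link out of its node. Let $x_e$ be the number of agents on link $e$. An agent $i$ on $e$ moves to a node drawn from a distribution $P_e$ on $Z\cup\{g\}$ and pays
\begin{equation}\label{eq:cost}
c^i=\alpha^i+\beta^i\,(x_e/n)^p .
\end{equation}
The real number $p\ge1$ is known. The triple consisting of the next node, $\alpha^i$ and $\beta^i$ is drawn independently at each use of the link, from an unknown law that depends only on $e$. Write $a_e$ and $b_e$ for the means of $\alpha^i$ and $\beta^i$. Each agent observes the positions of all agents and its own two factors.

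A \emph{configuration} $y\in\N^Z$ counts the agents at each node, where $\N=\{0,1,\dots\}$. Its \emph{allocations} are
$\mathcal X(y)=\{x\in\N^E:\sum_{e\in E_s}x_e=y_s\text{ for all }s\}$.
We write $|\cdot|$ for the $\ell_1$ norm and $\mathbf 1_s$ for a unit vector. The expected cost of the fleet in one period is
\[
f(x)=\sum_{e\in E}\big(a_ex_e+b_e\phi(x_e)\big),\qquad \phi(u)=u^{p+1}/n^p .
\]
For a function $V$ of configurations, $\PP V(x)$ is its expected value at the next configuration.

\begin{assumption}[Proper policy]\label{as:proper}
For a known $T\ge1$, some stationary policy takes a single agent from every node to $g$ in expected time at most $T$.
\end{assumption}

\begin{assumption}[Costs]\label{as:cost}
For a known $\cm\in(0,1]$ we have $\alpha^i\in[0,1]$, $\beta^i\in[\cm,1]$ and $\min_ea_e\ge\cm\max_ea_e$.
\end{assumption}

The last condition holds if $\alpha^i\equiv0$, and also if every $a_e\ge\cm$. It is used only to bound the duration of an optimal episode.

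\begin{assumption}[Communication]\label{as:comm}
After each period, agents exchange messages with their neighbors in a possibly time-varying graph. For a known integer $D\ge1$, fleet-wide sums of statistics held at the end of period $t$ are available to every agent at the start of period $t+D$.
\end{assumption}

Flooding gives $D=1$ on the complete graph and $D$ equal to the diameter on a fixed connected graph.

Let $V^\star(y)$ be the least expected cost of bringing configuration $y$ to the goal, for a central controller that knows the network. By Lemma \ref{lem:cited}(a),
\begin{equation}\label{eq:bellman}
V^\star(y)=\min_{x\in\mathcal X(y)}\{f(x)+\PP V^\star(x)\},\qquad V^\star(0)=0 .
\end{equation}
With $y_{init}=n\mathbf 1_{s_{init}}$, the regret is
\[
R_K=\E\big[\text{total cost of all agents in $K$ episodes}\big]-K\,V^\star(y_{init}).
\]

\begin{remark}
Take $p=1$ and $\alpha^i\equiv0$. Then $\sum_ic^i$ is exactly the averaged cost $\bar c$ of \citet{TH23}, with $\beta^i$ as the private factor, so the two regrets are on the same scale. On this scale $B_\star\ge\cm n/L$. The models differ in two respects. Their linear mixture on the joint state allows correlated moves, whereas our agents move independently. We also require the private factors of different agents to have a common law, as they do in the experiments of that paper.
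\end{remark}

Throughout the paper,
\[
r=n^{1-1/p}.
\]
The letters $C,C_1,C_2,\dots$ denote quantities that are at least $1$ and are bounded by a polynomial in $L$, $T$, $1/\cm$ and $\log(2nK)$. The polynomial depends only on $p$, and $C$ may change from line to line. The symbol $c_p$ denotes a positive constant depending only on $p$.

\section{OPTIMISTIC FLEET ROUTING ALGORITHM}\label{sec:alg}

The algorithm uses two standard devices. It cuts episodes into intervals of bounded length with a terminal cost \citep{CEMR21}, and it obtains optimism by moving uncertain transition probability to the goal \citep{RCMK20}. We apply the second device to the links and not to the joint state. The optimistic model is then itself a congestion network, and our structural results apply to it.

A \emph{model} is any triple $(a,b,P)$ with $a_e\in[0,1]$ and $b_e\in[\cm,1]$. Let
\[
H=\Big\lceil\frac{TL^p}{\cm}\log\frac{24T^2n^{p+1}K}{\cm}\Big\rceil ,
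\]
so that $T\le H\le C$. The finite-horizon values of a model are defined for all $y\in\N^Z$ by
\begin{equation}\label{eq:dp}
V_{H+1}(y)=3T|y|,\qquad V_h(y)=\min_{x\in\mathcal X(y)}\{f(x)+\PP V_{h+1}(x)\}.
\end{equation}
A \emph{policy} $\pi$ assigns an allocation to each stage $h$ and configuration $y$. Its value, with the same terminal cost, is $V_h^\pi(y)$. Its \emph{run} is the random sequence of allocations that it makes.

Let $N_{m,e}$ be the number of uses of link $e$ in intervals $1,\dots,m-D$. Let $\hat a_e,\hat b_e,\hat P_e(s)$ be the empirical means over these uses, or zero if there are none. Put
\[
\iota_m=2\log(3LnHm),\qquad \epsilon_{m,e}=\min\big\{1,\sqrt{\iota_m/N_{m,e}}\big\},
\]
with $\epsilon_{m,e}=1$ if $N_{m,e}=0$. The optimistic model for interval $m$ is
\begin{equation}\label{eq:opt}
\wt a_e=(\hat a_e-\epsilon_{m,e})_+,\qquad
\wt b_e=\max\{\cm,\hat b_e-\epsilon_{m,e}\},\qquad
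\wt P_e(s)=(\hat P_e(s)-\epsilon_{m,e})_+\quad(s\in Z).
\end{equation}
The remaining mass of $\wt P_e$ is placed on $g$. A tilde marks quantities computed in this model.

\begin{algorithm}[h]
\caption{Optimistic Fleet Routing (OFR), as run by each agent}
\begin{algorithmic}[1]
\FOR{intervals $m=1,2,\dots$ until $K$ episodes have ended}
\STATE Form the model \eqref{eq:opt} from the fleet-wide sums for intervals $1,\dots,m-D$.
\STATE Solve \eqref{eq:dp} in this model for $|y|\le n$. Let $\pi^m$ be the minimizing policy, with ties broken by a fixed rule.
\FOR{$h=1,\dots,H$, stopping early if the episode ends}
\STATE Observe the configuration $y$ and set $x=\pi^m_h(y)$.
\STATE The agents at each node, in order of index, fill its links in a fixed order up to the loads $x_e$. Take the link that this rule assigns.
\STATE Record the next node and the two cost factors. Exchange messages with the neighbors.
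\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every interval lasts at least one period, so the sums in line 2 are available. All agents therefore compute the same policy, and no controller is needed. There are at most $(n+1)^L$ allocations, and the law of the next configuration is a convolution of at most $n$ terms. Line 3 thus takes $H(n+1)^{O(L)}$ arithmetic operations.

\section{MAIN RESULTS AND OUTLINE OF PROOFS}\label{sec:main}

We state the regret bounds first and then the three steps behind the upper bound. Full proofs are in the appendix.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:proper}--\ref{as:comm}, for all $n,K\ge1$, the regret of OFR satisfies
\[
R_K\le C\Big(Dn+\sqrt{n^{1-1/p}K}\Big).
\]
\end{theorem}

Call an instance \emph{small} if $L\le6$ and it satisfies Assumptions \ref{as:proper} and \ref{as:cost} with $T=3$ and $\cm=1/(8(p+1))$. In the lower bounds, the algorithm may be centralized and randomized, and may know $n$ and $K$.

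\begin{theorem}\label{thm:lower}
For all $n,K\ge1$ and every algorithm, there is a small instance on which
\[
R_K\ge c_p\Big(n+\sqrt{n^{1-1/p}K}\Big).
\]
For $p=1$ the instance can be taken to have $\alpha^i\equiv0$.
\end{theorem}

The bounds match in $n$ and $K$, up to logarithms, whenever $D$ is at most polylogarithmic. Their $\sqrt K$ terms match for every $D$. The additive term $n$ is the price of the first episode. The next theorem isolates the effect of random movement.

\begin{theorem}\label{thm:det}
Suppose also that every link has a known deterministic destination, and run OFR with $\wt P=P$. Then
\[
R_K\le C\Big(Dn+(nK)^{p/(2p+1)}+\sqrt K\Big).
\]
For all $n,K\ge1$, every algorithm has $R_K\ge c_p\big(n+(nK)^{p/(2p+1)}+\sqrt K\big)$ on some small instance of this kind.
\end{theorem}

\textbf{Exchange inequality:} Consider two fleets in separate copies of the network. Pool their agents and divide the pool into two new fleets. The following theorem compares the costs before and after.

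\begin{theorem}\label{thm:exchange}
Fix a model, a stage $h_0\in\{1,\dots,H+1\}$ and policies $\pi,\pi'$. Let $y,y',u,u'$ be configurations of at most $2n$ agents each, with $y+y'=u+u'$. The run $(x_h)$ of $\pi$ from $y$ and the run $(x'_h)$ of $\pi'$ from $y'$ can be coupled so that
\[
V_{h_0}(u)+V_{h_0}(u')+\frac1n\,\E\sum_{h=h_0}^H|x_h-x_h'|
\le V^\pi_{h_0}(y)+V^{\pi'}_{h_0}(y')+\frac Cn\big(|u-u'|^2+r\big).
\]
\end{theorem}

The scale $r$ arises as follows. If the two runs differ by $k$ agents on a link, sharing that link evenly saves about $k^{p+1}/n^p$. These $k$ agents then move independently and unbalance the new fleets by about $\sqrt k$ agents. That costs about $k/n$ later on. The saving exceeds the cost once $k$ is larger than $r$.

Taking $y=y'=u=u'$, and $\pi'$ optimal with run $(x^\star_h)$, gives
\begin{equation}\label{eq:prox}
\E\sum_{h=1}^H|x_h-x^\star_h|\le n\big(V_1^\pi(y)-V_1(y)\big)+Cr .
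\end{equation}

\textbf{Regularity of marginal values:} An error in $P_e$ changes the congestion that other agents meet downstream. To control this effect, let $\partial_sV(y)=V(y+\mathbf 1_s)-V(y)$. Part (b) below is a second consequence of Theorem \ref{thm:exchange}.

\begin{lemma}\label{lem:marg}
In every model, for all $h$, all $s\in Z$ and all $y,v\in\N^Z$:
\begin{enumerate}
\item[(a)] if $|y|<n$, then $0\le\partial_sV_h(y)\le(p+2)H+3T$;
\item[(b)] if $|y+v|\le n$, then $|\partial_sV_h(y+v)-\partial_sV_h(y)|\le C(|v|+r)/n$.
\end{enumerate}
\end{lemma}

\textbf{Regret decomposition:} Let $y^m$ be the configuration at the start of interval $m$. Define, in the true model,
\[
\Delta_m=V_1^{\pi^m}(y^m)-V_1(y^m)\ge0 .
\]
Let $\mathcal E_m$ be the event that $a_e-\wt a_e$, $b_e-\wt b_e$ and $P_e(s)-\wt P_e(s)$ all lie in $[0,2\epsilon_{m,e}]$, for all $e\in E$ and $s\in Z$.

\begin{theorem}\label{thm:decomp}
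Fix a history before interval $m$ for which $\mathcal E_m$ holds. Let $(x_h)$ and $(x_h^\star)$ be the runs from $y^m$ of $\pi^m$ and of an optimal policy for \eqref{eq:dp}, both in the true model. For every coupling of these runs,
\begin{equation}\label{eq:decomp}
\Delta_m\le C\,\E\sum_{h=1}^H\sum_{e\in E}\epsilon_{m,e}\min\big\{x_{h,e},\,|x_h-x_h^\star|+r\big\}.
\end{equation}
If $\wt P=P$, this holds with $0$ in place of $r$.
\end{theorem}

The usual optimistic analysis keeps only the first entry of the minimum. It charges the estimation error to every agent and gives $\sqrt{nK}$. By \eqref{eq:prox}, the second entry is about $r$ when the policy is nearly optimal. This gives $\sqrt{rK}$.

\section{HARD INSTANCES}\label{sec:hard}

Consider an acyclic instance with a distinguished link $\ast$ out of $s_{init}$. For $x\in\{0,\dots,n\}$, let $Q(x)$ be the least expected cost of an episode in which exactly $x$ agents take $\ast$. Put $\delta(x)=Q(x)-\min Q$. Learning is expensive when two distant loads are both nearly optimal.

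\begin{lemma}\label{lem:two}
Let $t\ge1/2$ and $\eta=1/(13\sqrt{tK})$. Suppose that $a_\ast\in[1/4,3/4]$ and that loads $x_-,x_+$ satisfy
\[
x_-+\delta(x_-)/\eta\le t,\qquad x_+-\delta(x_+)/\eta\ge2t .
\]
Form two instances by making $\alpha^i$ on link $\ast$ an independent Bernoulli variable of mean $a_\ast+\eta$ or $a_\ast-\eta$. Then every algorithm has $R_K\ge\sqrt{tK}/300$ on one of them.
\end{lemma}

The main instance has nodes $s_{init}$, $s_1$ and $g$, and the following links.
\begin{center}
\begin{tabular}{c|cccccc}
link&$0$&$1$&$2$&$\ast$&$3$&$4$\\\hline
from&$s_{init}$&$s_{init}$&$s_{init}$&$s_{init}$&$s_1$&$s_1$\\
to&$s_1$&$s_1$&$g$&$s_1$ or $g$, each with probability $1/2$&$g$&$g$
\end{tabular}
\end{center}
Almost all agents use links $0$ and $3$. The others are split between links $1$ and $2$, or take $\ast$. Both options can give the same mean traffic at $s_1$, but $\ast$ adds variance. Small fluctuations are absorbed by the crowded link $3$, at quadratic cost. Large ones spill onto the nearly empty link $4$, at almost linear cost. The cost per unit of variance therefore falls as the variance grows. For $p>1$ this outweighs the convexity of the lightly used links, up to loads of order $r$.

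\begin{theorem}\label{thm:gadget}
Let $p>1$. There is $\gamma>0$, depending only on $p$, such that the following holds for all $n\ge n_0(p)$, with $t=\lfloor\gamma r\rfloor\ge16$. The network above has costs with $b_e=1/(8(p+1))$, $a_e\in[1/8,1]$ and $a_\ast\in[1/4,3/4]$ for which $Q$ is minimized both at some $x_-<t$ and at some $x_+>2t$.
\end{theorem}

Thus two exactly optimal policies can differ by order $r$ agents, although every link cost is strictly convex. The term $r$ in \eqref{eq:prox} cannot be improved. Lemma \ref{lem:two} turns this into regret of order $\sqrt{rK}$, even for an algorithm that is told all transition probabilities.

\section{RELATED WORK}

Regret minimization in single-agent SSP was introduced by \citet{TGVPL20}. Near-optimal and minimax bounds are due to \citet{RCMK20} and \citet{CEMR21}, and the linear mixture case was studied by \citet{MHWG22}. The worst-case bounds scale at least as $B_\star\sqrt K$. Applied to the joint state of our fleet, they give no better than $n\sqrt K$.

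The multi-agent problem with congestion is due to \citet{TH23}. For their linear mixture model, \citet{CTH25} proved a lower bound of order $2^{-n}d\sqrt{KB_\star/n}$. In those instances the private factor is the reciprocal of the load, so congestion cancels. The closest sharp result for independently moving agents is that of \citet{LRM22}. For non-interacting agents in a finite-horizon MDP, they obtain total regret $\wt\Theta(\sqrt{nK})$, up to lower-order terms and the size of the MDP. This is the limit $p\to\infty$ of our leading term. Work on learning in congestion games \citep{CXFD22,E26} bounds regret relative to Nash equilibrium and not to the social optimum. \citet{BMSS20} study the complexity of planning with the same simultaneous-use costs on deterministic networks.

It is well known that curvature gives faster rates in continuous problems. \citet{BP17} show this for smooth functions of the proportions of arm pulls. \citet{FMP20} show it for dividing a budget under noisy gradient feedback, with rates governed by the degree of uniform convexity. Those problems are convex and have no dynamics. A continuous description of a fleet is available through its mean-field limit; see \citet{C21} for convergence rates. However, a regret analysis based on such an approximation pays its error in every episode, which is linear in $K$ for fixed $n$.

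Inequality \eqref{eq:prox} is a stochastic relative of the proximity theorems for separable convex integer programs \citep{HS90}. Dividing the sum of two integer solutions into two balanced ones is a classical step in discrete convex analysis \citep{M03}, and we use it in its classical form for Theorem \ref{thm:det}. To our knowledge, its extension to feedback policies with random moves, and the scale $n^{1-1/p}$, are new. The doubling argument in Lemma \ref{lem:marg}(b) is the one behind Marchaud's inequality \citep{DL93}. Lemma \ref{lem:two} is a standard two-point testing argument \citep{LS20}.

\section{DISCUSSION}

We have determined how the regret of congestion cost minimization depends on the number of agents and episodes, for every degree $p\ge1$. The leading term is that of an uncongested fleet of $n^{1-1/p}$ agents. With deterministic moves it is that of a single agent.

Several questions remain. We have not optimized the dependence on the network or on the delay $D$. Planning is polynomial in $n$ but exponential in $L$. The algorithm needs only fleet-wide sums, but we prove no formal privacy guarantee. Each agent is assumed to observe both of its cost factors. This is automatic when $\alpha^i$ is a known constant, and the case in which only the sum in \eqref{eq:cost} is observed is left open. Finally, the exchange argument needs interchangeable agents that move independently, so it does not cover several goals or load-dependent transitions.

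\appendix
\section*{APPENDIX}

Appendix \ref{app:main} proves the upper bounds and Appendix \ref{app:hard} the lower bounds. Appendix \ref{app:inter} proves the auxiliary lemmas, including the elementary facts about $\phi$ in Lemma \ref{lem:phi}. Appendix \ref{app:cited} states the results quoted from the literature. Each main proof opens with a reminder of its goal.

\section{PROOFS AND DETAILS OF THE MAIN RESULTS}\label{app:main}

\subsection{Proof of Theorem \ref{thm:upper}}

The goal is $R_K\le C(Dn+\sqrt{rK})$. We use the following lemma, proved in Appendix \ref{app:sum}. It applies to both versions of OFR.

\begin{lemma}\label{lem:sum}
Let $1\le\rho\le\lambda\le3nK$. Suppose that, whenever $\mathcal E_m$ holds, the two runs in Theorem \ref{thm:decomp} have a coupling for which
\begin{enumerate}
\item[(i)] $\E\sum_h|x_h-x_h^\star|\le\lambda\Delta_m+C\rho$, and
\item[(ii)] inequality \eqref{eq:decomp} holds with $\rho$ in place of $r$.
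\end{enumerate}
Then $R_K\le C(Dn+\lambda+K\rho/\lambda)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\rho=r$ and $\lambda=n+\sqrt{rK}$. Condition (i) follows from \eqref{eq:prox} because $\lambda\ge n$. Condition (ii) is Theorem \ref{thm:decomp}. Finally, $K\rho/\lambda\le\sqrt{rK}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exchange}}

Given $y+y'=u+u'$, the goal is a coupling for which $W=\E\sum_{h=h_0}^H|x_h-x'_h|$ satisfies
\[
V_{h_0}(u)+V_{h_0}(u')+W/n\le V_{h_0}^\pi(y)+V_{h_0}^{\pi'}(y')+C(|u-u'|^2+r)/n .
\]

\begin{proof}
For $h_0=H+1$ this holds because the terminal cost is linear. Let $h_0\le H$.

\textbf{Step 1: four coupled fleets.} We construct configurations $y_h,y'_h,u_h,u'_h$, started at $y,y',u,u'$, and corresponding allocations $x_h,x_h',w_h,w_h'$, such that
\begin{equation}\label{eq:sums}
y_h+y_h'=u_h+u_h',\qquad x_h+x_h'=w_h+w_h' .
\end{equation}
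Suppose the first identity holds at stage $h$. We omit $h$ from the allocations. Put $x=\pi_h(y_h)$ and $x'=\pi_h'(y_h')$.

Consider a node $s$ with $z_s=u_{h,s}+u'_{h,s}>0$. The numbers $q_e=(x_e+x_e')/z_s$, for $e\in E_s$, sum to one. Round each $q_eu_{h,s}$ up or down to an integer $w_e$, by a fixed rule, so that $\sum_{e\in E_s}w_e=u_{h,s}$. Put $w_e'=x_e+x_e'-w_e$. This is nonnegative because $q_eu_{h,s}$ is at most the integer $x_e+x_e'$. At nodes with $z_s=0$ all loads are zero. Thus $w\in\mathcal X(u_h)$ and $w'\in\mathcal X(u_h')$. Since
$w_e-w_e'=q_e(u_{h,s}-u'_{h,s})+2(w_e-q_eu_{h,s})$,
\begin{equation}\label{eq:round}
|w_h-w_h'|\le|u_h-u_h'|+2L .
\end{equation}

We now generate the moves. For each link let
\[
k_e=\min\{x_e,x_e',w_e,w_e'\},\qquad
l_e=x_e+x_e'-2k_e=\max\{|x_e-x_e'|,|w_e-w_e'|\}.
\]
Draw $k_e+l_e$ destinations from $P_e$, independently of each other, of other links and of the past. All four fleets use the first $k_e$. Divide the other $l_e$ between the two original fleets, giving them $x_e-k_e$ and $x_e'-k_e$. Divide the same $l_e$ destinations between the two new fleets, giving them $w_e-k_e$ and $w_e'-k_e$. Both divisions are made by index, before the destinations are seen.

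The first identity in \eqref{eq:sums} then holds at stage $h+1$. Within any one fleet, distinct agents use distinct draws. So, conditionally on the joint past, each fleet moves according to $\PP$. In particular, $(x_h)$ and $(x_h')$ are runs of $\pi$ and $\pi'$.

By \eqref{eq:dp}, $V_h(u_h)\le f(w_h)+\PP V_{h+1}(w_h)$, and likewise for $u_h'$. Take expectations and sum over $h$. By \eqref{eq:sums}, the two pairs of fleets have the same total terminal cost. Hence
\begin{equation}\label{eq:compare}
V_{h_0}(u)+V_{h_0}(u')-V_{h_0}^\pi(y)-V_{h_0}^{\pi'}(y')
\le\E\sum_{h=h_0}^H\big[f(w_h)+f(w_h')-f(x_h)-f(x_h')\big].
\end{equation}

\textbf{Step 2: the new fleets stay close.} Represent a destination $s\in Z$ by $\mathbf 1_s$ and the goal by $0$. Then $u_{h+1}-u_{h+1}'$ is a signed sum of $\sum_el_e$ conditionally independent vectors of Euclidean norm at most one. Its conditional mean is the restriction of $\sum_e(w_e-w_e')P_e$ to $Z$, whose $\ell_1$ norm is at most $|w_h-w_h'|$. Its centered part $\zeta$ satisfies
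\[
\E|\zeta|^2\le L\,\E\|\zeta\|_2^2\le L\,\E\sum_el_e\le L\big(\E|x_h-x_h'|+\E|w_h-w_h'|\big).
\]
Let $\Gamma_h=(\E|w_h-w_h'|^2)^{1/2}$. By \eqref{eq:round} and Minkowski's inequality,
\[
\Gamma_{h_0}\le|u-u'|+2L,\qquad
\Gamma_{h+1}\le\Gamma_h+2L+\sqrt{L\,\E|x_h-x_h'|}+\sqrt{L\Gamma_h}\, .
\]
Put $\Gamma=\max_h\Gamma_h$. Summing and using the Cauchy--Schwarz inequality gives
\[
\Gamma\le|u-u'|+2LH+\sqrt{LHW}+H\sqrt{L\Gamma}\, .
\]
The last term is at most $\Gamma/2+LH^2/2$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma^2\le C\big(|u-u'|^2+1+W\big).
\end{equation}
The essential point is that $W$ appears only to the first power.

\textbf{Step 3: comparison of costs.} Compare both pairs of allocations with their common midpoint. The linear terms of $f$ cancel. All loads lie in $[0,2n]$, where $\phi''\le p(p+1)2^{p-1}/n$. Use this for $(w_h,w_h')$, and use Lemma \ref{lem:phi}(a) for $(x_h,x_h')$. With $d_{h,e}=|x_{h,e}-x'_{h,e}|$ we get
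\[
f(w_h)+f(w_h')-f(x_h)-f(x_h')\le\frac Cn|w_h-w_h'|^2-\cm\sum_e\phi(d_{h,e}/2).
\]
By \eqref{eq:Gamma}, the right side of \eqref{eq:compare} is at most
\begin{equation}\label{eq:almost}
\frac{C_1}n\big(|u-u'|^2+1+W\big)-\cm\,\E\sum_{h,e}\phi(d_{h,e}/2).
\end{equation}
Apply Lemma \ref{lem:phi}(b) with $\lambda=\cm n/(2C_1+2)$. For every $d\ge0$,
\[
\frac{C_1+1}n\,d=\frac{\cm}\lambda\cdot\frac d2\le\cm\phi(d/2)+\cm n\lambda^{-1-1/p}\le\cm\phi(d/2)+\frac{Cr}n .
\]
Summing over $h$ and $e$ shows that \eqref{eq:almost} is at most $C(|u-u'|^2+r)/n-W/n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:marg}}

The goal is to show that $\partial_sV_h$ is nonnegative and bounded, and that it changes by at most $C(|v|+r)/n$ when the agents $v$ are added.

\begin{proof}
(a) At stage $H+1$ the marginal value is $3T$. The allocations of $y+\mathbf 1_s$ are exactly the vectors $x+\mathbf 1_e$ with $x\in\mathcal X(y)$ and $e\in E_s$. For $|x|<n$ we have $0\le f(x+\mathbf 1_e)-f(x)\le p+2$. Also, if $Y$ is the next configuration under $x$, then
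\[
\PP V_{h+1}(x+\mathbf 1_e)-\PP V_{h+1}(x)=\sum_{s'\in Z}P_e(s')\,\E\,\partial_{s'}V_{h+1}(Y).
\]
Backward induction gives $0\le\partial_sV_h(y)\le(p+2)(H+1-h)+3T$.

(b) Write $V=V_h$. Let $z,v_1,v_2\in\N^Z$ with $|z+v_1+v_2|\le2n$. The pairs $(z+v_1+v_2,\,z)$ and $(z+v_1,\,z+v_2)$ have the same sum. Apply Theorem \ref{thm:exchange} with optimal policies, once in each direction, to obtain
\begin{equation}\label{eq:second}
|V(z+v_1+v_2)-V(z+v_1)-V(z+v_2)+V(z)|\le\frac{C_1}n\big((|v_1|+|v_2|)^2+r\big).
\end{equation}
Assume $v\ne0$, and let $k$ be the largest power of two with $k\le|v|$. Define $A_j(z)=(V(z+j\mathbf 1_s)-V(z))/j$, so that $A_1=\partial_sV$. For $z\in\{y,y+v\}$ and $j\le k/2$, inequality \eqref{eq:second} with $v_1=v_2=j\mathbf 1_s$ gives
\[
|A_{2j}(z)-A_j(z)|\le\frac{C_1}n\Big(2j+\frac r{2j}\Big).
\]
Summing over $j=1,2,4,\dots,k/2$ gives $|A_k(z)-A_1(z)|\le C_1(2|v|+r)/n$. Next, \eqref{eq:second} with $z=y$, $v_1=v$ and $v_2=k\mathbf 1_s$ gives
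\[
|A_k(y+v)-A_k(y)|\le\frac{C_1}{nk}\big(4|v|^2+r\big)\le\frac{C_1}n\big(8|v|+r\big).
\]
All configurations used have at most $2n$ agents. The triangle inequality now yields $|A_1(y+v)-A_1(y)|\le12C_1(|v|+r)/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:decomp}}

The goal is \eqref{eq:decomp}, which charges the error on a link to at most $|x_h-x_h^\star|+r$ of its users.

\begin{proof}
Write $\epsilon_e=\epsilon_{m,e}$, and define the Bellman error
\[
G_h(x)=f(x)+\PP\wt V_{h+1}(x)-\wt f(x)-\wt\PP\wt V_{h+1}(x).
\]
For $x\in\mathcal X(y)$ we have $f(x)+\PP\wt V_{h+1}(x)-\wt V_h(y)\ge G_h(x)$, with equality if $x=\pi_h^m(y)$. Telescoping along the two runs gives
\[
V_1^{\pi^m}(y^m)-\wt V_1(y^m)=\E\sum_hG_h(x_h),\qquad
V_1(y^m)-\wt V_1(y^m)\ge\E\sum_hG_h(x_h^\star).
\]
It therefore suffices to prove that, for all $x,x'\in\N^E$ with $|x|,|x'|\le n$,
\begin{equation}\label{eq:Glip}
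G_h(x)-G_h(x')\le C\sum_e\epsilon_e\min\{x_e,|x-x'|+r\}.
\end{equation}

Couple the two models as follows. An agent on $e$ draws its true destination from $P_e$. If this is $s\in Z$, its optimistic destination is $s$ with probability $\wt P_e(s)/P_e(s)$. In all other cases its optimistic destination is $g$. This is well defined on $\mathcal E_m$, and the two destinations differ with probability at most $2L\epsilon_e$.

Let $z$ be the coordinatewise minimum of $x$ and $x'$. Let $Y\ge\wt Y$ be the true and optimistic arrivals of the agents in $z$. Let $U\ge\wt U$ be those of the agents in $x-z$. Writing $\wt V=\wt V_{h+1}$, we have $G_h(x)-G_h(z)=I_1+I_2+I_3$, where
\begin{align*}
I_1&=(f-\wt f)(x)-(f-\wt f)(z),\\
I_2&=\E\big[\wt V(\wt Y+U)-\wt V(\wt Y+\wt U)\big],\\
I_3&=\E\big[\wt V(Y+U)-\wt V(\wt Y+U)-\wt V(Y)+\wt V(\wt Y)\big].
\end{align*}
We have $0\le\phi'\le p+1$ on $[0,n]$, and Lemma \ref{lem:marg}(a) holds in the optimistic model. So, on $\mathcal E_m$,
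\[
0\le I_1+I_2\le C\sum_e\epsilon_e(x_e-z_e).
\]
For $I_3$, pass from $\wt Y$ to $Y$ one agent at a time, and apply Lemma \ref{lem:marg}(b) with $v=U$ at each step. Since $|U|\le|x-z|$,
\[
|I_3|\le\frac{C(|x-z|+r)}n\,\E|Y-\wt Y|\le\frac{C(|x-z|+r)}n\sum_e\epsilon_ez_e .
\]
The same estimates hold with $x'$ in place of $x$. Subtract them, dropping the nonnegative term $I_1+I_2$ for $x'$, to get
\[
G_h(x)-G_h(x')\le C\sum_e\epsilon_e\Big[(x_e-z_e)+z_e\,\frac{|x-x'|+2r}n\Big].
\]
The first term in brackets is at most $\min\{x_e,|x-x'|\}$. The second is at most $4\min\{x_e,|x-x'|+r\}$, because $z_e\le x_e\le n$ and $|x-x'|+2r\le4n$. This proves \eqref{eq:Glip}. If $\wt P=P$, then $I_2=I_3=0$ and the second term is absent.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm:det}}

The goal is $R_K\le C(Dn+\lambda)$, where $\lambda=n+(nK)^{p/(2p+1)}+\sqrt K$.

\begin{proof}
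Form the time-expanded network with vertices $(s,h)$ and arcs $(e,h)$ for $h\le H$. Arcs that reach $g$ or stage $H+1$ end in a single sink. Sequences of allocations from $y^m$ are exactly the integer flows with supplies $y^m$ at stage $1$. The terminal cost is linear in the flow.

Let $x$ and $x^\star$ be the flows of the two runs. By Lemma \ref{lem:cited}(b), there is an integer flow $w$ that rounds $(x+x^\star)/2$ up or down on every arc. Then $w'=x+x^\star-w$ is also such a flow. On each arc, the pair $(w,w')$ is obtained, up to order, by moving the two original loads toward each other by
$k_{h,e}=\lfloor|x_{h,e}-x^\star_{h,e}|/2\rfloor$.
Both $w$ and $w'$ cost at least as much as $x^\star$. Lemma \ref{lem:phi}(a) therefore gives
\[
\Delta_m\ge\cm\sum_{h,e}\phi(k_{h,e}).
\]
By Lemma \ref{lem:phi}(b) with parameter $\lambda\cm/2$,
\[
\sum_h|x_h-x_h^\star|\le\sum_{h,e}(1+2k_{h,e})\le\lambda\Delta_m+C\rho,\qquad\rho=1+n\lambda^{-1/p}.
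\]
Here $1\le\rho\le1+n\le\lambda\le3nK$. Condition (ii) of Lemma \ref{lem:sum} follows from the last sentence of Theorem \ref{thm:decomp}. That lemma gives the result, since
\[
K\rho/\lambda=K/\lambda+nK\lambda^{-(p+1)/p}\le\sqrt K+(nK)^{p/(2p+1)}.\qedhere
\]
\end{proof}

\section{DETAILS OF THE HARD INSTANCES}\label{app:hard}

\subsection{Proof of Lemma \ref{lem:two}}

The goal is regret at least $\sqrt{tK}/300$ on one of the two perturbed instances.

\begin{proof}
Mark the two instances by $+$ and $-$. In them, $Q(x)$ becomes $Q(x)+\eta x$ and $Q(x)-\eta x$. Consider an episode with load $x$ on $\ast$. Comparison with $x_-$ and $x_+$ shows that its conditional expected cost exceeds the optimum by at least $\eta(x-t)_+$ in instance $+$, and by at least $\eta(2t-x)_+$ in instance $-$. If $N$ is the total number of uses of $\ast$, then
\[
R_K^+\ge\eta\,\E_+(N-tK)_+,\qquad R_K^-\ge\eta\,\E_-(2tK-N)_+ .
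\]
If $\E_+N>2tK$, then $R_K^+\ge\eta tK$ and we are done. Otherwise note that $\eta\le1/9$, so both Bernoulli means lie in $[1/8,7/8]$. By Lemma \ref{lem:cited}(c), the divergence between the two laws of the history is at most $37\eta^2\,\E_+N\le1$. Hence
\[
\PP_+(N\ge3tK/2)+\PP_-(N<3tK/2)\ge1/(2\mathrm e).
\]
It follows that $\max\{R_K^+,R_K^-\}\ge\eta tK/(8\mathrm e)\ge\sqrt{tK}/300$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gadget}}

The goal is to choose costs for which $Q$ has minimizers on both sides of $[t,2t]$.

\begin{proof}
\textbf{Step 1: the costs.} Choose a positive integer $\ell$ and then $\gamma>0$ so that
\begin{equation}\label{eq:consts}
\frac3\ell+\frac{p^2}{\ell^2}\le\frac1{2000},\qquad 6(2\ell^4)^{p+1}\gamma^p\le\frac1{2000}.
\end{equation}
Put
\[
t=\lfloor\gamma r\rfloor,\quad k=\ell^4t,\quad\mu=\sqrt t/n,\quad
\bar x_0=n-4k,\quad\bar x_3=n-2k,\quad b=\frac1{8(p+1)}.
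\]
Since $p>1$, we have $t\to\infty$ and $k/n\to0$. So for $n\ge n_0(p)$ we have $t\ge16$, $\bar x_0\ge0$ and $p(\bar x_3/n)^{p-1}\ge1$. Let $B(u,\bar u)=\phi(u)-\phi(\bar u)-\phi'(\bar u)(u-\bar u)\ge0$. By Lemma \ref{lem:phi}(c),
\begin{equation}\label{eq:breg}
(u-\bar x_3)^2/n\le B(u,\bar x_3)\le p^2(u-\bar x_3)^2/n\qquad(0\le u\le n).
\end{equation}
Set $b_e=b$ on all links. For a number $\sigma$ to be chosen, set
\[
a_0=\tfrac14-b\phi'(\bar x_0),\quad a_1=\tfrac14,\quad a_2=\tfrac12,\quad a_\ast=\tfrac38-b\sigma,\quad
a_3=\tfrac14-b\phi'(\bar x_3),\quad a_4=\tfrac14+b\mu .
\]
The five coefficients other than $a_\ast$ lie in $[1/8,1]$.

Let $x$ be the load on $\ast$. The number of agents arriving at $s_1$ is $Y=x_0+x_1+\mathrm{Bin}(x,1/2)$, and $x_3+x_4=Y$. The constant fractions in the coefficients above contribute
\[
\tfrac14x_0+\tfrac14x_1+\tfrac12x_2+\tfrac38x+\tfrac14\E Y=\tfrac n2
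\]
to the expected cost. Consequently $Q(x)=\text{const}+b\,(F(x)-\sigma x)$, where
\[
F(x)=\min\Big\{B(x_0,\bar x_0)+\phi(x_1)+\phi(x_2)+\phi(x)
+\E\big[B(x_3,\bar x_3)+\mu x_4+\phi(x_4)\big]\Big\}.
\]
The minimum is over nonnegative integers with $x_0+x_1+x_2=n-x$ and over rules for dividing $Y$. Every term is nonnegative, and $F$ does not depend on $\sigma$.

\textbf{Step 2: intermediate loads are expensive.} Let $x\in[t,2t]$. Each value of $Y$ has probability at most $1/\sqrt t$, by Lemma \ref{lem:cited}(d). An interval of length $\sqrt t/4$ contains at most $\sqrt t/4+1\le\sqrt t/2$ integers. So $|Y-\bar x_3|\ge\sqrt t/8$ with probability at least $1/2$. On that event, either $x_4\ge\sqrt t/16$ or $|x_3-\bar x_3|\ge\sqrt t/16$. By \eqref{eq:breg}, both cases give $B(x_3,\bar x_3)+\mu x_4\ge t/(256n)$. Hence
\begin{equation}\label{eq:mid}
F(x)\ge\frac t{512n}\qquad\text{for all integers }x\in[t,2t].
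\end{equation}

\textbf{Step 3: the loads $0$ and $2k$ are cheap.} For $x=0$, take $x_0=\bar x_0$, $x_1=x_2=2k$, $x_3=\bar x_3$ and $x_4=0$. This gives $F(0)\le2\phi(2k)$.

For $x=2k$, let $\theta=\lceil\ell\sqrt k\rceil\le k$. Take
\[
x_0=\bar x_0,\quad x_1=k+\theta,\quad x_2=k-\theta,\quad x_3=\min\{Y,\bar x_3\},\quad x_4=(Y-\bar x_3)_+ .
\]
Then $Y=\bar x_3+\theta+\xi$, where $\xi$ is a centered binomial variable with $\E\xi^2\le k$ and $\E\xi^4\le k^2$. We have $x_4\le2k$ and $\E x_4\le\theta+\sqrt k\le3\ell\sqrt k$. Thus $\mu\,\E x_4\le3k/(\ell n)$. Moreover,
\[
\E(x_3-\bar x_3)^2\le\E\big[\xi^2\mathbf 1\{|\xi|\ge\theta\}\big]\le\E\xi^4/\theta^2\le k/\ell^2 .
\]
By \eqref{eq:breg} and \eqref{eq:consts}, $F(2k)\le4\phi(2k)+k/(2000n)$.

\textbf{Step 4: choice of $\sigma$.} Let $\check F$ be the lower convex envelope of $F$ on $[0,n]$. It is nonnegative and piecewise linear, and the endpoints of its maximal linear pieces are integers at which $\check F=F$. For $x\in[t,2t]$, convexity gives
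\[
\check F(x)\le F(0)+\frac tkF(2k)\le6\phi(2k)+\frac t{2000n}\le\frac t{1000n}.
\]
The last step uses $t^p\le\gamma^pn^{p-1}$ and \eqref{eq:consts}. By \eqref{eq:mid}, no piece has an endpoint in $[t,2t]$. So one piece has endpoints $x_-<t$ and $x_+>2t$. Let $\sigma$ be its slope. Both endpoints minimize $F(x)-\sigma x$, and hence $Q$. Finally, $|\sigma|=|\check F(2t)-\check F(t)|/t\le1$, so $a_\ast\in[1/4,3/4]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and of the lower bound in Theorem \ref{thm:det}}

The goal is to force each term of the two lower bounds on some small instance. This suffices, because the maximum of the terms is at least their average.

\begin{proof}
Cost factors are deterministic unless stated otherwise. We keep the notation $b=1/(8(p+1))$ and $B$ from the previous proof. In each use of Lemma \ref{lem:two}, the perturbed means $a_e$ lie in $[1/8,1]$, so the instances are small.

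\textbf{Case 1: the term $n$, with deterministic moves and $\alpha^i\equiv0$.} Take two links from $s_{init}$ to $g$, with $(b_1,b_2)$ equal to $(1,\frac12)$ or $(\frac12,1)$. The first allocation has the same law in both instances. Its two costs sum to
\[
\tfrac32\big(\phi(x_1)+\phi(n-x_1)\big)\ge3\cdot2^{-p-1}n .
\]
Each optimal value is at most $n\min_{q\in[0,1]}\{q^{p+1}+\frac12(1-q)^{p+1}\}+2(p+1)$. The minimum here is strictly less than $\frac32\cdot2^{-p-1}$, because the derivative at $q=1/2$ is nonzero. Later episodes have nonnegative expected regret. So one instance has $R_K\ge c_pn-2(p+1)$. For bounded $n$, the term $n$ is covered by Case 2 or Case 3.

\textbf{Case 2: the term $\sqrt K$, with $\alpha^i\equiv0$.} Let $\beta^i\equiv1$ and $\eta=1/(9\sqrt K)$. The only link from $s_{init}$ leads to $s_1$ with probability $1/n$ and to $s_2$ otherwise. One link leads from $s_2$ to $s_3$, and one from $s_3$ to $g$. The two links from $s_1$ lead to $s_3$ with probabilities $\frac12+\eta$ and $\frac12-\eta$, and otherwise to $g$. The two instances differ by swapping these two links.

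These links are used $K$ times in expectation. By Lemma \ref{lem:cited}(c), the divergence between the laws of the history is at most $37\eta^2K\le1$. In each episode, independently of the past, exactly one agent reaches $s_1$ with probability at least $1/\mathrm e$. Given this, choosing the worse link costs an extra $2\eta(\phi(n)-\phi(n-1))\ge2\eta$. By Lemma \ref{lem:cited}(c), the conditional probabilities of doing so in the two instances sum to at least $1/(2\mathrm e)$. The two regrets therefore sum to at least $\eta K/\mathrm e^2$.

\textbf{Case 3: the term $\sqrt K$, with deterministic moves.} Take links $0$ and $\ast$ from $s_{init}$ to $g$. Set $b_e=b$, $a_0=\frac12$ and $a_\ast=\frac12-b\sigma$, where $\sigma=\phi(1)+\phi(n-1)-\phi(n)$. Then $|\sigma|\le p+1$, so $a_\ast\in[3/8,5/8]$. The function $Q$ is convex and $Q(0)=Q(1)$, so both loads are optimal. Apply Lemma \ref{lem:two} with $t=1/2$.

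\textbf{Case 4: the term $(nK)^{p/(2p+1)}$, with deterministic moves.} Let
\[
t_0=\Big(\frac{n^{2p}}{169\cdot9^{p+1}K}\Big)^{1/(2p+1)}\le\frac n3,
\qquad\text{so that}\qquad\sqrt{t_0K}=c_p(nK)^{p/(2p+1)}.
\]
If $t_0<1$, Case 3 suffices. Otherwise let $t=\lfloor t_0\rfloor\ge t_0/2$. Take links $0$, $1$ and $\ast$ from $s_{init}$ to $g$. Set $b_e=b$, $a_0=\frac12-b\phi'(n-3t)$ and $a_1=a_\ast=\frac12$. Up to a constant, the cost of an episode is
\[
b\big(B(x_0,n-3t)+\phi(x_1)+\phi(x_\ast)\big)\ge0 .
\]
Taking $x_0=n-3t$ shows that $\delta(0)$ and $\delta(3t)$ are at most $\phi(3t)$. Since $t\le t_0$, this is at most $t/(13\sqrt{tK})$. Lemma \ref{lem:two} applies with $x_-=0$ and $x_+=3t$.

\textbf{Case 5: the term $\sqrt{rK}$ for $p>1$.} For $n\ge n_0(p)$, combine Theorem \ref{thm:gadget} with Lemma \ref{lem:two}. For smaller $n$, the number $r$ is bounded and Case 3 suffices.

Cases 1 and 2 prove Theorem \ref{thm:lower} for $p=1$, and Cases 1 and 5 prove it for $p>1$. Cases 1, 3 and 4 prove the lower bound in Theorem \ref{thm:det}.
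\end{proof}

\section{PROOFS OF THE INTERMEDIATE LEMMAS}\label{app:inter}

\subsection{Properties of the congestion cost}

\begin{lemma}\label{lem:phi}
The function $\phi(u)=u^{p+1}/n^p$ has the following properties.
\begin{enumerate}
\item[(a)] If $0\le u\le u'$ and $0\le k\le(u'-u)/2$, then $\phi(u)+\phi(u')-\phi(u+k)-\phi(u'-k)\ge\phi(k)$.
\item[(b)] If $k\ge0$ and $\lambda>0$, then $k\le\lambda\phi(k)+n\lambda^{-1/p}$.
\item[(c)] If $u,\bar u\in[0,n]$, then
\[
p(\bar u/n)^{p-1}\frac{(u-\bar u)^2}n\le\phi(u)-\phi(\bar u)-\phi'(\bar u)(u-\bar u)\le p^2\frac{(u-\bar u)^2}n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The left side equals $\int_0^k[\phi'(u'-k+\tau)-\phi'(u+\tau)]\,d\tau$. The two arguments differ by at least $k$, and $\phi'$ is increasing and superadditive. So the integral is at least $k\phi'(k)\ge\phi(k)$.

(b) If $k>n\lambda^{-1/p}$, then $\lambda\phi(k)=k\lambda(k/n)^p>k$.

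(c) The middle expression equals $(u-\bar u)^2\int_0^1(1-\tau)\,\phi''(\bar u+\tau(u-\bar u))\,d\tau$. The function $\phi''$ is nondecreasing, and its argument lies between $(1-\tau)\bar u$ and $n$. Integrate these two bounds and use $p(p+1)/2\le p^2$.
\end{proof}

\subsection{Length of the horizon}

\begin{lemma}\label{lem:horizon}
In the true model, if $|y|\le n$, then $V^\star(y)\le2T|y|$ and $V_1(y)\le V^\star(y)+1/(4K)$.
\end{lemma}

\begin{proof}
Let $\bar a=\max_ea_e$. If every agent follows the policy of Assumption \ref{as:proper}, each pays at most $\bar a+(|y|/n)^p$ per period in expectation. Thus
\[
V^\star(y)\le T\big(\bar a|y|+\phi(|y|)\big)\le2T|y| .
\]
Let $\kappa=\cm/(TL^p)$. By Assumption \ref{as:cost} and convexity, every $x\in\mathcal X(y)$ satisfies
\[
f(x)\ge\cm\big(\bar a|y|+L^{-p}\phi(|y|)\big)\ge\kappa V^\star(y).
\]
A minimizer in \eqref{eq:bellman} therefore has $\PP V^\star(x)\le(1-\kappa)V^\star(y)$. Also $V^\star(y)\ge\cm|y|/n^p$, from the cost of the first period. After $H$ periods of following these minimizers, the expected terminal cost is thus at most
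\[
3T\cdot\frac{n^p}{\cm}\cdot\mathrm e^{-\kappa H}\cdot2Tn\le\frac1{4K}.
\]
The expected cost of these $H$ periods is at most $V^\star(y)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sum}}\label{app:sum}

The goal is $R_K\le C(Dn+\lambda+K\rho/\lambda)$ under conditions (i) and (ii).

\begin{proof}
Fix an integer $j\ge K$. Let $M$ be the minimum of $j$ and the number of intervals used, which a priori may be infinite. Then $K\le M\le j$. The event $\{m\le M\}$ is determined before interval $m$ begins. Write $\E_m$ for expectation given the history at that time.

\textbf{Step 1: from episodes to intervals.} Let $S_m$ be the cost paid in interval $m$, and let $\bar y^m$ be its final configuration. By Lemma \ref{lem:horizon},
\[
\E_m\big[S_m+3T|\bar y^m|\big]=V_1(y^m)+\Delta_m\le V^\star(y^m)+\frac1{4K}+\Delta_m .
\]
At most $K$ intervals open an episode. For every other interval, $y^m=\bar y^{m-1}\ne0$, and so $V^\star(y^m)\le3T|\bar y^{m-1}|-1$. Summing gives
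\begin{equation}\label{eq:reduce}
\E\sum_{m\le M}S_m-KV^\star(y_{init})\le\E\Big[\sum_{m\le M}\Delta_m+\frac M{4K}-(M-K)\Big].
\end{equation}

\textbf{Step 2: failure of the confidence bounds.} The successive uses of a link can be generated from one i.i.d.\ sequence. The estimates in interval $m$ use a prefix of length at most $nHm$. By Lemma \ref{lem:cited}(e) and a union bound over links, lengths and the $|Z|+2$ estimated means,
\[
\PP(\mathcal E_m^c)\le2L(|Z|+2)\,nHm\,(3LnHm)^{-4}.
\]
Since $\Delta_m\le2nH+3Tn\le5nH$, we get $\sum_m\E[\Delta_m\mathbf 1_{\mathcal E_m^c}]\le\sum_mm^{-3}\le2$.

\textbf{Step 3: one interval.} Suppose that $\mathcal E_m$ holds, and put $\omega_h=|x_h-x_h^\star|+\rho$. By (i),
\[
\E_m\sum_h\omega_h\le\lambda\Delta_m+C_1\rho .
\]
Let $C_2$ be the constant in (ii). Call link $e$ \emph{mature} in interval $m$ if $N_{m,e}\ge DnH$, and \emph{young} otherwise. For a young link, bound its term in (ii) by $C_2x_{h,e}$. For a mature link, use
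\[
C_2\epsilon_{m,e}\min\{x_{h,e},\omega_h\}\le C_2\epsilon_{m,e}\sqrt{x_{h,e}\,\omega_h}
\le\frac{\omega_h}{4C_1L\lambda}+C_1C_2^2L\lambda\,\epsilon_{m,e}^2\,x_{h,e}.
\]
The first terms on the right sum in expectation to at most $\Delta_m/4+\rho/(4\lambda)$. Let $X_{m,e}$ be the number of uses of $e$ in interval $m$. Rearranging gives
\begin{equation}\label{eq:one}
\Delta_m\le\frac\rho{3\lambda}+C\,\E_mJ_m,\qquad
J_m=\sum_{e\text{ young}}X_{m,e}+\lambda\iota_m\sum_{e\text{ mature}}\frac{X_{m,e}}{N_{m,e}} .
\end{equation}

\textbf{Step 4: summation.} Let $\bar N_{m,e}=\sum_{m'\le m}X_{m',e}$, so that $\bar N_{m,e}\le N_{m,e}+DnH$. A link is therefore used at most $2DnH$ times while it is young. When it is mature, $\bar N_{m,e}\le2N_{m,e}$ and $\bar N_{m-1,e}\ge1$. Hence
\[
X_{m,e}/N_{m,e}\le2X_{m,e}/\bar N_{m,e}\le2\log(\bar N_{m,e}/\bar N_{m-1,e}).
\]
On every sample path, $\sum_{m\le M}J_m\le2LDnH+L\lambda\iota_M^2$. With Step 2 and \eqref{eq:one}, this gives
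\[
\E\sum_{m\le M}\Delta_m\le CDn+\E\Big[\frac{\rho M}{3\lambda}+C_3\lambda\iota_M^2\Big].
\]
Put $M_0=\lceil32C_3\lambda K\rceil$. Since $\log^2u\le u$ for $u\ge1$, we have $\iota_M^2\le2\iota_{M_0}^2+8M/M_0$. Also $\iota_{M_0}\le C$, because $\lambda\le3nK$. Thus $C_3\lambda\iota_M^2\le C\lambda+M/(4K)$.

Let $\theta=\rho/(3\lambda)+1/(2K)$, which is less than $1$. Since $M\ge K$, the right side of \eqref{eq:reduce} is at most
\[
C(Dn+\lambda)+\E[\theta M-(M-K)]\le C(Dn+\lambda)+\theta K .
\]
This does not depend on $j$. Letting $j\to\infty$ proves the lemma by monotone convergence. Every period costs at least $\cm n^{-p}$, so it also shows that all $K$ episodes end almost surely.
\end{proof}

\section{SOME USEFUL RESULTS}\label{app:cited}

\begin{lemma}\label{lem:cited}
The following facts are standard.
\begin{enumerate}
\item[(a)] \citep{BT91} Consider a finite SSP that has a proper policy and in which every action outside the goal has positive expected cost. Its optimal value is the unique solution of the Bellman equation that vanishes at the goal. Every policy attaining the minimum in that equation is proper and optimal.
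\item[(b)] \citep{AMO93} A network flow problem with integer supplies and integer lower and upper arc bounds has an integer feasible flow whenever it has a feasible flow.
\item[(c)] \citep[Chapters 14 and 15]{LS20} For probability measures $\PP,\PP'$ and an event $A$,
\[
\PP(A)+\PP'(A^c)\ge\tfrac12\exp(-\mathrm{KL}(\PP,\PP')).
\]
Under adaptive sampling, the divergence between the laws of the history is the sum, over links, of the expected number of uses under $\PP$ times the divergence of one use. For Bernoulli means $q,q'$, the latter is at most $(q-q')^2/(q'(1-q'))$. This is at most $37\eta^2$ if $|q-q'|=2\eta$ and $q'\in[1/8,7/8]$.
\item[(d)] For $x\ge1$, each value of a $\mathrm{Bin}(x,1/2)$ variable has probability at most $1/\sqrt x$. Its variance is $x/4$, and its fourth central moment is at most $3x^2/16$.
\item[(e)] (Hoeffding's inequality) The average of $N$ i.i.d.\ variables in $[0,1]$ differs from its mean by more than $\epsilon$ with probability at most $2\exp(-2N\epsilon^2)$.
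\end{enumerate}
\end{lemma}

\end{document}
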